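\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}
\title{Sharp Asymptotics of the Effective Length near the Cancellation Threshold of an Interference Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heidari, Shirani and Pradhan introduced a binary three-user interference channel with feedback in which two transmitters jointly describe a Bernoulli($p$) interference to a third user's receiver, from observations that differ with probability $\epsilon$. They argued that the effective length of good codes lies between one and an unspecified constant. We find its leading term. Let $C$ and $B$ be the capacity and the Bhattacharyya distance of the joint link, let $\sigma=h(p)-C$, and let $\ell=\ln\frac1{\epsilon+|\sigma|}$. The link is fixed, while $\epsilon$ and $\sigma$ tend to zero at any relative speed, with $\sigma$ of either sign. We show that the least rate loss of the assisted user is $|\sigma+(1+C/B+o(1))\epsilon\ell|^+$, which locates the threshold for complete cancellation. A code with a small loss $\gamma$ has effective length at least $(1-o(1))\frac{p(1-p)}{B}\ln\frac1{\gamma+|\sigma|}$, even when degrees are truncated at $1/(\gamma+|\sigma|)$. With this truncation, the bound is attained once $\gamma$ exceeds the least loss by a fixed multiple of $\epsilon\ell$. If the least loss is positive, every code within $o(\epsilon\ell)$ of it meets the bound. Without truncation, the rates impose no upper bound on the effective length. The converses hold for arbitrary nonlinear encoders.
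\end{abstract}

\section{Introduction}
A long random code reacts to a change in one input symbol by changing a constant fraction of its output. This does no harm on a point-to-point link. In a network it can be costly, because terminals that hold nearly equal data then send unrelated signals and cannot cooperate. An encoder must therefore be sensitive enough to protect its input against noise, and stable enough to stay in agreement with the other encoders.

The study of this conflict goes back to G\'acs and K\"orner \cite{GK} and Witsenhausen \cite{Wit}. Dueck \cite{Dueck} and Wagner, Kelly and Altu\u{g} \cite{WKA} used nearly common sources to show that standard single-letter schemes are suboptimal. Padakandla \cite{Pad} developed fixed-blocklength schemes for such sources. Shirani and Pradhan \cite{SP} introduced the effective length, which measures how many input symbols an output bit depends on, and related it to the agreement of two encoders.

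Heidari, Shirani and Pradhan \cite{HSP} carried these ideas to channel coding with feedback. In their first example, Transmitters 1 and 3 learn the interference at Receiver 2 through feedback, up to a discrepancy of probability $\epsilon$. They describe it over a link that works only when their inputs agree. The main result \cite[Thm.~2]{HSP} states, with an outline of proof, that for some $\epsilon>0$ nearly optimal codes have an effective length greater than one and bounded by a constant. The outline treats the case where the interference entropy equals the link capacity. The constant is not identified, and the capacity region is shown only to be continuous at $\epsilon=0$. We know of no published quantitative form of either statement.

Logarithmic lower bounds are known for related quantities. Sason and Urbanke \cite{SU} bound the parity-check density of linear codes in terms of the gap to capacity. Mazumdar, Chandar and Wornell \cite{MCW} bound the worst-case sensitivity of codes with vanishing block error probability in terms of the blocklength. Wen and Gohari \cite{WG} study lossless compression under worst-case stability constraints. These results do not apply here. The encoders may be nonlinear, which is known to matter in compression \cite{MM}. The interference need not be decoded, and agreement is required only on average at noise level $\epsilon$.

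In this paper we determine the effective length and the capacity of this example to leading order, without assuming that the link matches the interference. With the notation of the abstract, and for a fixed link, the results are as follows.
\begin{itemize}
\item As $\epsilon+|\sigma|\to0$, the least rate loss of user 2 is $|\sigma+(1+C/B+o(1))\epsilon\ell|^+$ (Theorem~\ref{thm:cap}). This covers an overloaded link, a matched link, and the transition to exactly zero loss.
\item In the same limit, we give explicit lower and upper bounds on the truncated effective length of every code with a small loss, and codes that attain the lower bound (Theorem~\ref{thm:len}). When the least loss is positive, the bounds coincide for asymptotically optimal codes (Corollary~\ref{cor:opt}).
\item For any fixed $\sigma\ne0$ and small $\epsilon$, the least loss is zero if $\sigma<0$ and is $\sigma+\Theta(\epsilon)$ if $\sigma>0$ (Theorem~\ref{thm:far}).
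\end{itemize}

Section II gives the definitions and Section III recalls two known tools. Section IV contains the results, and Section V concludes. The longer proofs are in the appendices.

\section{Definitions and Model}
\subsection{Notations}
Logarithms are natural, so one bit is $\ln2$. We write $h$ for binary entropy, $\bar q=1-q$, $p*\epsilon=p\bar\epsilon+\bar p\epsilon$, $|x|^+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. A binary vector $v$ is identified with its support, and $|v|$ is its weight. The vector $s^j$ is $s$ with coordinate $j$ flipped, and $\partial_jF(s)=F(s)-F(s^j)$.

\subsection{Model}
We use the feedback block codes of \cite{HSP}. The messages $W_i\in\mathcal W_i$, $i\in[3]$, are independent and uniform. Each input of Transmitter $i$ is a function of $W_i$ and its past feedback. After $n$ channel uses, Receiver $i$ estimates $W_i$. The rates are $R_i=\frac1n\ln|\mathcal W_i|$, and $P_e$ is the probability that some estimate is wrong. The feedback capacity region is the closure of the set of rates achievable with $P_e\to0$. Our converses apply to each realization of a randomized strategy.

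\begin{definition}
A code has \emph{gap at most $\gamma$} if $(1-P_e)\ln|\mathcal W_2|-\ln2\ge n(\ln2-\gamma)$.
\end{definition}
A sequence of codes with $n\to\infty$, $P_e\to0$ and $\liminf R_2>\ln2-\gamma$ eventually has gap at most $\gamma$. No condition is placed on $R_1$ or $R_3$.

\section{Background and Prior Results}
Let $U\sim\Ber(q)^n$. Write $\hat F(A)$, $A\subseteq[n]$, for the coefficients of a real function $F$ in the orthonormal basis $\prod_{j\in A}(U_j-q)/\sqrt{q\bar q}$. Then \cite[Ch.~8]{OD}
\begin{equation}\label{eq:energy}
\sum_j\EE(\partial_jF(U))^2=\frac1{q\bar q}\sum_A|A|\hat F(A)^2 .
\end{equation}

\begin{definition}
For $\varphi:\{0,1\}^n\to\{0,1\}^n$, put $\mathbf P_m=\frac1n\sum_i\sum_{|A|=m}\hat\varphi_i(A)^2$. The \emph{effective length truncated at $M$} is
\[
\LL_\varphi(M)=\sum_{m\ge1}\min\{m,M\}\,\mathbf P_m .
\]
\end{definition}
The numbers $\hat\varphi_i(A)^2$, $A\neq\emptyset$, form the dependency spectrum of \cite{SP,HSP}. Thus $\LL_\varphi(\infty)$ is the effective length of \cite{HSP}, with the factor $1/n$ there read as an average over the outputs. A lower bound on $\LL_\varphi(M)$ is also a lower bound on $\LL_\varphi(\infty)$.

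The first lemma is a form of the correlation bound of \cite{Wit,SP}.
\begin{lem}\label{lem:corr}
Let $S\sim\Ber(p)^n$ and $V\sim\Ber(\epsilon)^n$ be independent, with $0<p\le\frac12$ and $0<\epsilon<\frac12$. Let $T=S\oplus V$ and $d=\frac1n\EE|f(S)\oplus g(T)|$. For every $M>0$,
\[
\LL_f(M)+\LL_g(M)\le\frac{Md}{1-\psi^M},\qquad
\psi=\Big(1+\frac{\epsilon\bar\epsilon}{(1-2\epsilon)^2p\bar p}\Big)^{-1/2}.
\]
Moreover, $\psi\le1-2\epsilon$ and $-\ln\psi=(1+O(\epsilon))\epsilon/(2p\bar p)$.
\end{lem}
\begin{proof}
The correlation coefficient of $S_j$ and $T_j$ is $\psi$. Hence
\[
\PP(f_i(S)\ne g_i(T))=\sum_A\big(\hat f_i(A)^2+\hat g_i(A)^2-2\psi^{|A|}\hat f_i(A)\hat g_i(A)\big)
\ge\sum_A(1-\psi^{|A|})\big(\hat f_i(A)^2+\hat g_i(A)^2\big).
\]
By concavity, $1-\psi^m\ge\min\{m,M\}(1-\psi^M)/M$.
\end{proof}

The second is the Wasserstein continuity of entropy, due to Polyanskiy and Wu \cite{PW}.
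\begin{lem}\label{lem:cont}
Let $N\sim\Ber(\delta)^n$ be independent of $(U,X,\tilde X)$, where $0<\delta<\frac12$, and put $\lambda=\ln(\bar\delta/\delta)$. For $Y=X\oplus N$ and $\tilde Y=\tilde X\oplus N$,
\[
|H(Y)-H(\tilde Y)|\le\lambda\EE|X\oplus\tilde X|,\qquad
|H(U|Y)-H(U|\tilde Y)|\le2\lambda\EE|X\oplus\tilde X| .
\]
\end{lem}
\begin{proof}
The function $\ln P_Y$ is $\lambda$-Lipschitz in Hamming distance. So $H(\tilde Y)\le-\EE\ln P_Y(\tilde Y)\le H(Y)+\lambda\EE|X\oplus\tilde X|$. The same holds with the roles exchanged, and conditionally on $U$. Finally, $H(U|Y)=H(U)+H(Y|U)-H(Y)$.
\end{proof}

\section{Main Results}
We study the first example of \cite{HSP}.
\begin{example}\label{ex}
The binary inputs are $(X_{11},X_{12})$, $X_2$ and $(X_{32},X_{33})$. The receivers observe $Y_1$, $(Y_2,Y_2')$ and $Y_3$, where
\begin{gather*}
Y_1=X_{11}\oplus N_p,\qquad Y_2=X_2\oplus N_p,\qquad Y_3=X_{33}\oplus N_p\oplus N_\epsilon,\\
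Y_2'=X_{12}\oplus N_\delta\oplus\big((X_{12}\oplus X_{32})\wedge E\big).
\end{gather*}
The noises $N_p,N_\epsilon,N_\delta,E$ are independent, memoryless and Bernoulli, with parameters $p\in(0,\frac12]$, $\epsilon\in(0,\frac12)$, $\delta\in(0,\frac12)$ and $\frac12$. Transmitters 1 and 3 receive $Y_1$ and $Y_3$, respectively, with unit delay. Transmitter 2 has no feedback.
\end{example}

The results are expressed through
\[
C=\ln2-h(\delta),\quad B=-\ln\big(2\sqrt{\delta\bar\delta}\big),\quad\kappa=1+\frac CB,\quad
\sigma=h(p)-C,\quad\ell=\ln\frac1{\epsilon+|\sigma|}.
\]
Comparing power series in $1-2\delta$ gives $C<B$, so $1<\kappa<2$. For instance, $\kappa\approx1.74$ at $\delta=0.11$. Throughout, $\delta$ is fixed. Constants may depend on $\delta$ and on a positive lower bound for $p$, but never on $n$ or on the code. When $|\sigma|\le C/2$, such a lower bound is determined by $\delta$.

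Let $S,V,N,E$ denote the length-$n$ sequences of the four noises, and let $T=S\oplus V$. Given $W_1$, the feedback at Transmitter 1 is equivalent to the past of $S$. Given $W_3$, the feedback at Transmitter 3 is equivalent to the past of $T$. For fixed messages, therefore, $X_{12}^n=f(S)$ and $X_{32}^n=g(T)$. The effective lengths $\LL_1(M)$ and $\LL_3(M)$ of a code are the averages of $\LL_f(M)$ and $\LL_g(M)$ over the messages.

For arbitrary maps $f,g:\{0,1\}^n\to\{0,1\}^n$, causal or not, put
\[
D=f(S)\oplus g(T),\quad Y=f(S)\oplus N\oplus(D\wedge E),\quad d=\tfrac1n\EE|D|,\quad x=\tfrac1nH(S|Y)-\sigma .
\]
The \emph{least loss} is $\Delta=\inf_{n,f,g}\frac1nH(S|Y)$.

\begin{lem}\label{lem:red}
The feedback capacity region of Example~\ref{ex} consists of the nonnegative triples with
\[
R_1\le\ln2-h(p),\qquad R_2\le\ln2-\Delta,\qquad R_3\le\ln2-h(p*\epsilon).
\]
For a code with gap at most $\gamma$, the average of $x$ over $(W_1,W_3)$ is at most $\gamma-\sigma$. For all $f,g$,
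\begin{equation}\label{eq:id}
x=\Big(\ln2-\frac{H(Y)}n\Big)+\frac{I(V;Y|S)}n+Cd,\qquad I(V;Y|S)\le Bdn .
\end{equation}
\end{lem}
\begin{proof}
Users 1 and 3 see point-to-point channels, whose capacities feedback does not increase. Since $W_2$ is independent of $(S,Y,W_1,W_3)$,
\[
I(W_2;Y_2^n,Y)\le I(W_2;Y_2^n|Y,W_1,W_3)\le n\ln2-H(S|Y,W_1,W_3).
\]
Fano's inequality gives the converse and the claim about the gap.

For achievability, in each block let Transmitters 1 and 3 apply $f$ and $g$ to the noise of the preceding block. User 2 then has a memoryless channel from $X_2^n$ to $(X_2^n\oplus S,Y)$. With uniform input its mutual information is $n\ln2-H(S|Y)$. Users 1 and 3 use ordinary channel codes on $X_{11}$ and $X_{33}$. The resulting code has $\LL_1\le\LL_f$ and $\LL_3\le\LL_g$.

The identity follows from $H(S|Y)=nh(p)-H(Y)+I(V;Y|S)+H(Y|S,V)$ and $H(Y|S,V)=nh(\delta)+Cdn$. Finally, $I(V;Y|S)$ is at most the mean divergence of $P_{Y|S,V}$ from $P_{f(S)\oplus N|S}$. Each position in $D$ contributes $\mathrm{KL}(\Ber(\frac12)\|\Ber(\delta))=B$ to it, and the other positions contribute nothing.
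\end{proof}

Keeping only the term $Cd$ in \eqref{eq:id} gives the outer bound \cite[Thm.~1]{HSP}. The term $I(V;Y|S)/n$ turns out to be of the same order.

\begin{theorem}\label{thm:cap}
For every $\theta\in(0,1)$ there is $\xi_0=\xi_0(\delta,\theta)>0$ such that, whenever $\epsilon+|\sigma|\le\xi_0$,
\[
\big|\sigma+(\kappa-\theta)\epsilon\ell\big|^+\le\Delta\le\big|\sigma+(\kappa+\theta)\epsilon\ell\big|^+ .
\]
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:conv} below and $\Delta\ge0$. The upper bound is proved in Appendix~\ref{app:cap}.
\end{proof}

\begin{corollary}
Let $\epsilon\to0$ and $\sigma=-y\epsilon\ln\frac1\epsilon$ with $y\ge0$ fixed. If $y<\kappa$, then $\Delta=(\kappa-y+o(1))\epsilon\ln\frac1\epsilon$. If $y>\kappa$, then $\Delta=0$ for all small $\epsilon$, so user 2 achieves a full bit. If instead $\sigma=\epsilon^\alpha$ with $0<\alpha<1$ fixed, then $\Delta=\sigma+(\alpha\kappa+o(1))\epsilon\ln\frac1\epsilon$.
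\end{corollary}

Three lemmas underlie the theorems. The first says that, for a nearly decodable map, most input flips change logarithmically many outputs. This remains true after discarding any small set of outputs, even one that depends on the input.

\begin{lem}\label{lem:sens}
Fix $c_0>0$ and $\theta\in(0,1)$, and let $M$ be sufficiently large. Let $U\sim\Ber(q)^n$ with $p\le q\le\frac12$, let $\varphi:\{0,1\}^n\to\{0,1\}^n$, and let $\mathcal Q(s)\subseteq[n]$ for each $s$. Suppose that
\[
H(U|\varphi(U)\oplus N)\le n/M,\qquad\EE|\mathcal Q(U)|\le n/M,\qquad\LL_\varphi(M)\le c_0\ln M,
\]
where $N\sim\Ber(\delta)^n$ is independent of $U$. Put $\mathcal A_j(s)=\{i\notin\mathcal Q(s)\cup\mathcal Q(s^j):\varphi_i(s)\ne\varphi_i(s^j)\}$. For $J$ uniform on $[n]$ and independent of $U$,
\[
\PP\Big(|\mathcal A_J(U)|<(1-\theta)\frac{\ln M}B\Big)\le\theta,
\qquad\text{and}\qquad
\LL_\varphi(M)\ge(1-\theta)\frac{q\bar q}B\ln M .
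\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:sens}.
\end{proof}

Applying this at several scales shows that a good code must spend part of the link on the discrepancy $V$, which is useless to Receiver 2.

\begin{lem}\label{lem:det}
Fix $c_1>0$ and $\theta\in(0,1)$. If $\epsilon+|\sigma|$ is sufficiently small, then all $f,g$ with $x\le c_1\epsilon\ell$ satisfy $I(V;Y|S)\ge(1-\theta)\epsilon\ell n$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

By \eqref{eq:id}, $x\ge\kappa I(V;Y|S)/n$. Lemma~\ref{lem:det} with $c_1=2$ therefore gives, uniformly in $n,f,g$ as $\epsilon+|\sigma|\to0$,
\begin{equation}\label{eq:conv}
x\ge(\kappa-o(1))\epsilon\ell\ge\epsilon\ell .
\end{equation}

The third lemma supplies the codes. Let $C'>0$ be the capacity from $X_{12}$ to $Y_2'$ when $X_{32}=0$.

\begin{lem}\label{lem:ach}
For each $\theta\in(0,1)$ there are constants $k_0,c$ with the following property. Let $k\ge k_0$ be an integer with $\epsilon k^2\le1$, let $\tau\in[0,\frac12]$, and put
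\begin{align}
\Delta_1&=\max\{\sigma,\,e^{-(1-\theta)Bk}\}+(B+C)\epsilon k+c\epsilon,\label{eq:A}\\
\Delta_2&=\big|\max\{\sigma+\tau C+h(\epsilon)+C\epsilon k,\;e^{-(1-\theta)Bk}\}+c\epsilon\sqrt k-\tau C'\big|^+ .\label{eq:B}
\end{align}
For every $\gamma>\Delta_1$ there are $n,f,g$ with $H(S|Y)<n\gamma$ and $\LL_f(\infty),\LL_g(\infty)\le(p\bar p+\epsilon)k+c$. For every $\gamma>\Delta_2$ there are $n,f,g$ with $H(S|Y)<n\gamma$ and $\LL_f(M),\LL_g(M)\le(p\bar p+\epsilon)k+c+\tau M$ for all $M$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

We can now state the quantitative form of \cite[Thm.~2]{HSP}.

\begin{theorem}\label{thm:len}
For every $\theta\in(0,1)$ there is $\xi_0=\xi_0(\delta,\theta)>0$ with the following property. Let $\gamma>0$ and $\xi=\gamma+|\sigma|$, and suppose that $\xi\le\xi_0$ and $\epsilon+|\sigma|\le\xi_0$.
\begin{enumerate}
\item[(a)] Every code with gap at most $\gamma$ satisfies, for all $M\in[1/\xi_0,1/\xi]$,
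\[
\min\{\LL_1(M),\LL_3(M)\}\ge(1-\theta)\frac{p\bar p}B\ln M .
\]
\item[(b)] Every such code also satisfies
\[
\frac{\LL_1(1/\xi)+\LL_3(1/\xi)}2\le\frac{p\bar p}C\Big((1+\theta)\frac{\gamma-\sigma}\epsilon-\ell\Big).
\]
\item[(c)] If $\gamma>|\sigma+(\kappa+\theta)\epsilon\ell|^+$, then $(\ln2-h(p),\,\ln2-\gamma,\,\ln2-h(p*\epsilon))$ is achieved by codes with gap at most $\gamma$ and
\[
\max\{\LL_1(1/\xi),\LL_3(1/\xi)\}\le(1+\theta)\frac{p\bar p}B\ln\frac1\xi .
\]
If $\sigma\ge0$, this bound holds without truncation.
\end{enumerate}
\end{theorem}
\begin{proof}
If a code with gap at most $\gamma$ exists, Lemma~\ref{lem:red} and \eqref{eq:conv} give $\epsilon\ell\le\gamma-\sigma\le\xi$.

(a) We have $x\ge0$, and its average over the messages is at most $1/M$. So $x\le(\ln M)/M$ with probability at least $1-1/\ln M$. Fix such messages. The quantities $H(S|Y)/n$, $d$ and $h(\epsilon)$ are all $O((\ln M)/M)$. Also, $H(T|Y)\le H(S|Y)+nh(\epsilon)$. The vector $f(S)\oplus(D\wedge E)$ is within distance $|D|$ of both $f(S)$ and $g(T)$. By Lemma~\ref{lem:cont}, both $H(S|f(S)\oplus N)$ and $H(T|g(T)\oplus N)$ are therefore at most $n/M'$, where $M'=M/\ln^2M$.

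Apply Lemma~\ref{lem:sens} at $M'$ to each of $f$ and $g$, with $\mathcal Q=\emptyset$ and $c_0=1/(4B)$. It gives
\[
\LL_f(M'),\ \LL_g(M')\ge(1-\theta/2)\frac{p\bar p}{B}\ln M' .
\]
If the third hypothesis of the lemma fails, this inequality holds trivially, since $p\bar p\le\frac14$. Now average over the messages and use $M'\le M$ and $\ln M'\sim\ln M$.

(b) Let $\theta'=\theta/4$. If $x\le\epsilon\ell/\theta'$, then \eqref{eq:id} and Lemma~\ref{lem:det} give $Cd\le x-(1-\theta')\epsilon\ell$. Otherwise $Cd\le x\le(1+\theta')x-\epsilon\ell$. Since $x\ge\epsilon\ell$, in both cases $Cd\le(1+\theta')x-\epsilon\ell$. Because $\epsilon/\xi\le1/\ell\to0$, Lemma~\ref{lem:corr} gives
\[
\tfrac12\big(\LL_f(1/\xi)+\LL_g(1/\xi)\big)\le(1+o(1))\,p\bar p\,d/\epsilon .
\]
Combine the two inequalities and average over the messages.

(c) This is proved in Appendix~\ref{app:cap}.
\end{proof}

\begin{corollary}\label{cor:opt}
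Let $\epsilon+|\sigma|\to0$ through parameters with $\Delta>0$. All codes with gap at most $\gamma=\Delta+o(\epsilon\ell)$ satisfy
\[
\LL_i\Big(\frac1{\gamma+|\sigma|}\Big)=(1+o(1))\,\frac{p\bar p}B\,\ln\frac1{\epsilon+|\sigma|},\qquad i=1,3 .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:cap} gives $\gamma-\sigma=(\kappa+o(1))\epsilon\ell$. Hence $\max\{|\sigma|,\epsilon\}\le\xi\le2|\sigma|+2\epsilon\ell$, and $\ln(1/\xi)\sim\ell$. Since $(\kappa-1)/C=1/B$, the upper bound (b) on the mean of the two lengths agrees to leading order with the lower bound (a) on each.
\end{proof}

\begin{remark}
An upper bound on the effective length requires truncation. Append to any code $\lceil\sqrt n\rceil$ channel uses that the receivers ignore. In them, let Transmitters 1 and 3 repeat the parity of their first $n$ noise symbols. The rates change by $o(1)$. By \eqref{eq:energy}, however, $\LL_1(\infty)$ and $\LL_3(\infty)$ become at least $(1-o(1))p\bar p\sqrt n$. The upper bound in \cite[Thm.~2]{HSP} should be understood in a truncated sense.
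\end{remark}

\subsection{Away from the Threshold}
When the mismatch $\sigma$ is fixed and not necessarily small, the logarithmic factor in $\epsilon$ disappears.

\begin{theorem}\label{thm:far}
Fix $p$ and $\delta$. If $\sigma<0$, then $\Delta=0$ for all sufficiently small $\epsilon$. If $\sigma>0$, then $\Delta=\sigma+\Theta(\epsilon)$ as $\epsilon\to0$. In that case a gap of $\sigma+O(\epsilon)$ is achieved with $\LL_1(\infty)$ and $\LL_3(\infty)$ bounded independently of $\epsilon$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:ach} with $\theta=\frac12$. For $\sigma<0$, take $\tau=|\sigma|/(2C)$ and fix $k\ge k_0$ with $e^{-Bk/2}<\tau C'$. Then $\Delta_2=0$ for small $\epsilon$. For $\sigma>0$, fix $k\ge k_0$ with $e^{-Bk/2}\le\sigma$. Then $\Delta_1=\sigma+O(\epsilon)$.

For the lower bound we may assume $x\le\epsilon$. By \eqref{eq:id} and Lemma~\ref{lem:cont},
\[
H(f(S))\ge H(f(S)\oplus N)-nh(\delta)\ge n(C-O(\epsilon)).
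\]
Since $h(y)\le2\sqrt{y\bar y}$, the mean variance $\LL_f(1)$ is at least $C^2/16$ for small $\epsilon$. Lemma~\ref{lem:corr} with $M=1$ then gives $x\ge Cd\ge C^3\epsilon/8$.
\end{proof}

\section{Conclusion}
Near the cancellation threshold of Example~\ref{ex}, the number $\ell/B$ governs both the effective length and the capacity. Asymptotically, it is the least number of outputs that a typical flip of one interference symbol must change in a nearly optimal code. Each discrepancy between the transmitters costs $C$ on each of these outputs through disagreement. It costs a further $B$ on each because the link reveals the discrepancy. We have not found the constant in $\Theta(\epsilon)$ for a fixed $\sigma>0$, and we have not treated the second example of \cite{HSP}.

\appendices
\section{Proof of Lemma \ref{lem:sens}}\label{app:sens}
We smooth $\varphi$ and then round it, an idea also used in surface area testing \cite{Nee}. The equivocation of the resulting map is bounded below by its erasure entropy, as in \cite{VW}.

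Put $\eta=\theta/16$, and let $K\ge2$ be an integer chosen below. The letter $c$ denotes constants that may depend on $c_0$ and $\theta$, but not on $K$ or $M$. Let $R$ be obtained from $s$ by resampling each coordinate from $\Ber(q)$ independently with probability $t$. Set $F_i^t(s)=\EE\varphi_i(R)$, so that $\hat F_i^t(A)=(1-t)^{|A|}\hat\varphi_i(A)$.

We need the reverse Poincar\'e inequality (cf.\ \cite{BGL})
\begin{equation}\label{eq:rp}
\sum_j(\partial_jF_i^t(s))^2\le\frac1{2pt}\qquad\text{for all $s$ and }0<t\le\tfrac12 .
\end{equation}
To prove it, let $\Lambda_j=\EE[\varphi_i(R)|R_j=1]-\EE[\varphi_i(R)|R_j=0]$. Then $|\partial_jF_i^t(s)|=(1-t)|\Lambda_j|$. The $R_j$ are independent with variances at least $pt/2$. Bessel's inequality gives $\sum_j\mathrm{Var}(R_j)\Lambda_j^2\le\frac14$, and \eqref{eq:rp} follows.

\emph{Step 1: Choice of scale.} Let $t_a=K^a/M$ for $0\le a\le K$, with $M\ge2K^K$. For every $m\ge1$,
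\[
\sum_{a<K}m\big((1-t_a)^m-(1-t_{a+1})^m\big)^2\le m(1-1/M)^m\le\min\{m,M\}.
\]
By \eqref{eq:energy}, there is $t=t_a$ with $a<K$ such that $F=F^t$ and $F'=F^{Kt}$ satisfy
\begin{equation}\label{eq:scale}
\frac1n\sum_{i,j}\EE\big(\partial_j(F_i-F_i')(U)\big)^2\le\frac{\LL_\varphi(M)}{Kq\bar q}\le\frac{c\ln M}K .
\end{equation}

\emph{Step 2: Bad positions.} Let $\mathcal B(s)=\mathcal Q(s)\cup\{i:|F_i(s)-\varphi_i(s)|>\eta\}$. We have $(1-(1-t)^m)^2\le t\min\{m,M\}$. Parseval's identity and Markov's inequality give
\begin{equation}\label{eq:bad}
\EE|\mathcal B(U)|\le n/M+\eta^{-2}nt\,\LL_\varphi(M)\le cnt\ln M .
\end{equation}
Write $F=F'+(F-F')$ and use \eqref{eq:rp} for $F'$. With \eqref{eq:scale} and \eqref{eq:bad}, this yields
\[
\EE\sum_{i\in\mathcal B(U)}\sum_j(\partial_jF_i(U))^2\le\frac{\EE|\mathcal B(U)|}{pKt}+\frac{cn\ln M}K\le\frac{cn\ln M}K .
\]
Define $e_j(s)=\sum_{i\in\mathcal B(s)\cup\mathcal B(s^j)}(\partial_jF_i(s))^2$. Since $\PP(U=s^j)\le\PP(U=s)/p$, we obtain
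\begin{equation}\label{eq:e}
\EE\,e_J(U)\le(c/K)\ln M .
\end{equation}
Let $k_j(s)$ count the $i\notin\mathcal B(s)\cup\mathcal B(s^j)$ with $\varphi_i(s)\ne\varphi_i(s^j)$. Note that $k_j(s)\le|\mathcal A_j(s)|$.

\emph{Step 3: A comparison channel.} Let $\Psi(y)=\min\{1,|2y-\frac12|^+\}$. Given $U$, draw independent bits $\tilde X_i$ with means $\Psi(F_i(U))$, and put $\tilde Y=\tilde X\oplus N$. Outside $\mathcal B(U)$ we have $\tilde X_i=\varphi_i(U)$. Lemma~\ref{lem:cont} and \eqref{eq:bad} give $H(U|\tilde Y)\le cnt\ln M$.

Let $\mu_s$ be the product law of $\tilde Y$ given $U=s$. Define the overlap $\Omega_j(s)=\sum_y\min\{\mu_s(y),\mu_{s^j}(y)\}$. The overlap of two product laws is at least the product of the overlaps of their factors. We split the positions into three groups.
\begin{itemize}
\item On the $k=k_j(s)$ counted positions, one law has parameter $\delta$ and the other has parameter $\bar\delta$. Their overlap is $e^{-Bk}\EE e^{-\lambda|Z-k/2|}$ with $Z\sim\mathrm{Bin}(k,\frac12)$. By Jensen's inequality it is at least $e^{-Bk-\lambda\sqrt k/2}$.
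\item On $\mathcal B(s)\cup\mathcal B(s^j)$, the divergence is at most $c_2e_j(s)$, where $c_2=4/(\delta\bar\delta)$. This holds because $\Psi$ is $2$-Lipschitz and all parameters lie in $[\delta,\bar\delta]$. The inequality $\sum\min\{P,Q\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ of \cite{BH} bounds this overlap below by $\frac12e^{-c_2e_j(s)}$.
\item On the remaining positions the two laws agree.
\end{itemize}
The conditional entropy of a bit is at least its Bayes error probability. Hence
\[
H(U|\tilde Y)\ge\sum_jH\big(U_j\,\big|\,(U_{j'})_{j'\ne j},\tilde Y\big)\ge p\sum_j\EE\,\Omega_j(U).
\]
Writing $k_J,e_J$ for their values at $U$, we conclude that
\begin{equation}\label{eq:genie}
\EE\exp\big(-Bk_J-\lambda\sqrt{k_J}/2-c_2e_J\big)\le cK^K(\ln M)/M .
\end{equation}

\emph{Step 4: Conclusion.} By \eqref{eq:e}, we can fix $K$ so that $\PP(c_2e_J>\frac\theta4\ln M)\le\theta/8$. Consider the event that $Bk_J<(1-\frac\theta2)\ln M$ and $c_2e_J\le\frac\theta4\ln M$. On it, the exponential in \eqref{eq:genie} is at least $M^{-1+\theta/4-o(1)}$. Its probability thus tends to zero as $M\to\infty$. For large $M$, therefore,
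\[
\PP\big(Bk_J<(1-\tfrac\theta2)\ln M\big)\le\theta/4,
\]
which proves the first claim. Each position counted by $k_j(s)$ has $|\partial_jF_i(s)|\ge1-2\eta$. By \eqref{eq:energy},
\[
\LL_\varphi(M)\ge\sum_mm(1-t)^{2m}\mathbf P_m\ge q\bar q(1-2\eta)^2\EE k_J\ge(1-\theta)\frac{q\bar q}B\ln M .
\]
This proves the second claim.\hfill$\square$

\section{Proof of Lemma \ref{lem:det}}\label{app:det}
We test each $V_j$ on its own, as in separate decoding for group testing \cite{SC}. The difficulty is that other discrepancies may disturb the outputs that $V_j$ controls. We handle this by sorting the outputs according to how often they are disturbed.

Fix an integer $r\ge3$. All asymptotic notation refers to $\ell\to\infty$ with $r$ and $c_1$ fixed. Note that $\epsilon,|\sigma|\le e^{-\ell}$. By \eqref{eq:id}, $d=O(\epsilon\ell)$. Lemmas~\ref{lem:corr} and \ref{lem:cont} then give
\[
\LL_f(1/\epsilon)=O(\ell),\qquad H(S|f(S)\oplus N)=O(\ell e^{-\ell})\,n .
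\]

Let $d_i(s)=\PP(D_i=1|S=s)$. For $1\le a<r$, put
\[
\pi_a=\epsilon e^{a\ell/r},\quad\mathcal Q_a(s)=\{i:d_i(s)>\pi_a\},\quad M_a=\frac{e^{a\ell/r}}{\ell^2},\quad k_a=\Big\lceil\frac{(a-1)\ell}{rB}\Big\rceil .
\]
For large $\ell$ we have $\EE|\mathcal Q_a(S)|\le nd/\pi_a\le n/M_a$ and $M_a\le1/\epsilon$. So Lemma~\ref{lem:sens} applies to $(f,\mathcal Q_a,M_a)$, and we use it with $1/r^2$ in place of $\theta$. Observe that $(1-r^{-2})\ln M_a\ge Bk_a$ for large $\ell$.

By a union bound, with probability at least $1-1/r$ the value $(s,j)$ of $(S,J)$ has the following property. For each $a<r$ there is a set $A_a$ of exactly $k_a$ positions such that
\begin{equation}\label{eq:sets}
f_i(s)\ne f_i(s^j),\qquad d_i(s)\le\pi_a,\qquad d_i(s^j)\le\pi_a\qquad(i\in A_a).
\end{equation}
Here $A_1=\emptyset$. Fix such a pair and such sets, and condition on $S=s$. Let $\Phi=1$ if, for every $a<r$, the vector $Y\oplus f(s)$ has at least $k_a/2-\ell^{2/3}$ ones in $A_a$. Otherwise let $\Phi=0$.

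\emph{Detection.} The law of $T$ given $(S,V_j)=(s,1)$ equals its law given $(S,V_j)=(s^j,0)$. For $i\in A_a$, therefore,
\[
\PP\big(g_i(T)\ne f_i(s^j)\,\big|\,S=s,V_j=1\big)\le2d_i(s^j)\le2e^{-\ell/r}.
\]
There are $O(\ell)$ such positions. By \eqref{eq:sets}, all of them lie in $D$ with probability $1-o(1)$. On that event their outputs are independent fair bits. Chebyshev's inequality gives $\PP(\Phi=1|V_j=1)=1-o(1)$.

\emph{False alarm.} Condition on $V_j=0$. Let $a^*$ be the least $a<r$ for which $D$ meets $A_a$, with $a^*=r$ if there is none. For $2\le a<r$, \eqref{eq:sets} gives $\PP(a^*=a)\le2k_a\pi_a$. Hence
\[
\PP(a^*=a)\le O(\ell)\,e^{-(1-a/r)\ell},\qquad2\le a\le r,
\]
the case $a=r$ being trivial.

If $a^*=a$, then $Y\oplus f(s)=N$ on $A_{a-1}$. The noise $N$ is independent of $a^*$. By the Chernoff bound with parameter $\lambda$, it has at least $k_{a-1}/2-\ell^{2/3}$ ones there with probability at most
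\[
e^{-Bk_{a-1}+\lambda\ell^{2/3}}\le e^{-(a-2)\ell/r+o(\ell)} .
\]
Multiplying and summing over $a$ gives $\PP(\Phi=1|V_j=0)\le e^{-(1-2/r-o(1))\ell}$. Since $\epsilon\le e^{-\ell}$, the same bound holds for $\PP(\Phi=1)$.

\emph{Information.} By data processing,
\[
I(V_j;Y|S=s)\ge\epsilon\,\mathrm{KL}(P_{\Phi|V_j=1}\|P_\Phi)
\ge\epsilon\Big(\PP(\Phi=1|V_j=1)\ln\frac1{\PP(\Phi=1)}-\ln2\Big)\ge\Big(1-\frac2r-o(1)\Big)\epsilon\ell .
\]
The $V_j$ are independent given $S$, so
\[
I(V;Y|S)\ge\sum_jI(V_j;Y|S)\ge\Big(1-\frac1r\Big)\Big(1-\frac2r-o(1)\Big)\epsilon\ell n .
\]
Taking $r>3/\theta$ completes the proof.\hfill$\square$

\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}
The encoder is a low-density generator matrix code, analyzed by a first-moment count as in \cite{WM}. Parities of biased bits are themselves biased. To remove this bias we add a nonlinear term of bounded average sensitivity, built from von Neumann's extractor \cite{vN}. Here $o(n)$ refers to $n\to\infty$ with all other parameters fixed.

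\subsection{The ensemble}
Let $n$ be even and $n'=\lceil(1-\tau)n\rceil$. Put $b_0(s)=0$ and, for $1\le a\le n/2$,
\[
b_a(s)=\begin{cases}s_{2a},&s_{2a-1}\ne s_{2a},\\ b_{a-1}(s),&s_{2a-1}=s_{2a}.\end{cases}
\]
All the following draws are independent and uniform. For each $i\in[n']$, draw $\alpha_i,\beta_i\in[n/2]$ and put $z_i(s)=b_{\alpha_i}(s)\oplus b_{\beta_i}(s)$. For each $j\in[n]$, draw $k$ rows from $[n']$ with replacement. Column $j$ of the matrix $G$ is the modulo-two sum of the corresponding unit vectors. Let $\Gamma(v)$ be the set of rows drawn for the columns in $v$. Both transmitters use
\[
\varphi(s)=Gs\oplus z(s)\in\{0,1\}^{n'} .
\]

The value $b_a(s)$ is determined by the pairs from $a$ back to the most recent unequal pair, or back to the start if there is none. Under $\Ber(q)^n$ with $p\le q\le\frac12$, this window has at most $1/(p\bar p)$ coordinates on average. So, for every realization of the code,
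\begin{equation}\label{eq:stab}
\sum_{i,j}\PP\big(\varphi_i(U)\ne\varphi_i(U^j)\big)\le n\Big(k+\frac2{p\bar p}\Big),\qquad
\EE|z(S)\oplus z(T)|\le\frac{2\epsilon n}{p\bar p},\qquad\EE|GV|\le\epsilon kn .
\end{equation}
For $q\in\{p,p*\epsilon\}$ we have $q\bar q\le p\bar p+\epsilon$. By \eqref{eq:energy}, these outputs contribute at most $(p\bar p+\epsilon)k+O(1)$ to either effective length.

\subsection{An equivocation bound}
In this subsection let $V\sim\Ber(\nu)^n$ with $0\le\nu\le k^{-2}$. Put $\tilde N=N\oplus(\Gamma(V)\wedge E)$, $Y^\circ=\varphi(S)\oplus\tilde N$ and $B'=(1-\theta)B$. We show that, for $k\ge k_0$ and on average over the ensemble,
\begin{equation}\label{eq:list}
H(S|Y^\circ)\le n\max\big\{\sigma+\tau C+h(\nu)+C\nu k,\ e^{-B'k}+(1+\lambda\sqrt k)\nu\big\}+o(n).
\end{equation}

Let $n_1=\nu n+n^{2/3}$. For $|v|\le n_1$, let $\mathcal N(v)$ consist of the vectors with at most $\delta(n'-|\Gamma(v)|)+n^{2/3}$ ones outside $\Gamma(v)$. Then
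\begin{equation}\label{eq:N}
|\mathcal N(v)|\le\exp\big(n'h(\delta)+C\nu kn+o(n)\big).
\end{equation}
Let $\mathcal F$ record $S,V,N,E$ and the rows drawn for the columns in $V$. Let $\mathcal T$ be the $\mathcal F$-measurable event that
\[
-\ln P_S(S)\le nh(p)+n^{2/3},\quad|V|\le n_1,\quad\tilde N\in\mathcal N(V),\quad
\max_{v_1\subseteq V}\big(|\tilde N|-|\tilde N\oplus Gv_1|\big)\le2\sqrt k\,n_1 .
\]
Then $\PP(\mathcal T)\to1$. For the last condition, note that $\tilde N$ is uniform on $\Gamma(V)\supseteq Gv_1$. When $|V|\le n_1$, each difference is thus a sum of at most $kn_1$ independent fair signs. Hoeffding's inequality bounds the failure probability by $2^{n_1}e^{-2n_1}$.

Define the list
\[
\mathcal L=\Big\{s:\ |s|=|S|,\quad|Y^\circ\oplus\varphi(s)|=|\tilde N|,\quad Y^\circ\oplus\varphi(s)\in\bigcup_{|v|\le n_1}\mathcal N(v)\Big\}.
\]
It is determined by the code, $Y^\circ$ and two integers in $[0,n]$, and on $\mathcal T$ it contains $S$. The average equivocation is therefore at most $\EE[1_{\mathcal T}\ln|\mathcal L|]+o(n)$. By Jensen's inequality, it suffices to bound $\EE[\,|\mathcal L|\,|\,\mathcal F]$ on $\mathcal T$. Call $s$ \emph{near} if $|s\oplus S|\le wn$ and \emph{far} otherwise. The constant $w$ is chosen below, independently of $k$. Write $\chi_A(u)=(-1)^{|A\cap u|}$.

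\emph{Near words.} Write $s=S\oplus v_1\oplus v_2$ with $v_1\subseteq V$ and $v_2\cap V=\emptyset$. Then $Y^\circ\oplus\varphi(s)=y\oplus u$, where
\[
y=\tilde N\oplus Gv_1,\qquad u=Gv_2\oplus z(S)\oplus z(s).
\]
Given $\mathcal F$, the vector $y$ is fixed and the law of $u$ is invariant under permutations. Let $t_i=e^{\lambda/2}$ if $y_i=1$, and $t_i=e^{-\lambda/2}$ otherwise. On $\mathcal T$,
\[
1\{s\in\mathcal L\}\le e^{\frac\lambda2(|\tilde N|-|y\oplus u|)}\le e^{\lambda\sqrt k\,n_1}\prod_it_i^{u_i}.
\]
Since $|y|\le\delta n'+kn_1+n^{2/3}$, the mean of the $t_i$ is at most $e^{-B}+O(1/k)+o(1)$. For large $k_0$ and $n$, this is at most $\zeta=e^{-(1-\theta/2)B}$. Maclaurin's inequality, applied for each value of $|u|$, gives $\EE\prod_it_i^{u_i}\le\EE\zeta^{|u|}$.

We have $\zeta^{|u|}=\EE_A\chi_A(u)$, where $A$ contains each position independently with probability $(1-\zeta)/2$. Averaging over the columns in $v_2$ gives
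\[
\EE\zeta^{|u|}\le\EE|Z|^{k|v_2|},\qquad Z=1-2|A|/n' .
\]
The variable $Z$ is an average of $n'\ge n/2$ independent signs of mean $\zeta$. For real $m\ge0$, the inequality $|Z|^m\le\zeta^me^{m|Z-\zeta|/\zeta}$ and Hoeffding's lemma give $\EE|Z|^m\le2\zeta^me^{m^2/(\zeta^2n)}$. Put $\mu=\theta B\zeta^2/2$. As $|Z|\le1$, it follows that
\[
\EE|Z|^m\le2e^{-B'\min\{m,\mu n\}} .
\]
Choose $w\in(0,\frac12)$ with $h(w)\le B'\mu$. Summing over $v_1$ and $v_2$, the expected number of near words in $\mathcal L$ is at most
\[
2^{n_1}e^{\lambda\sqrt k\,n_1}\big(2(1+e^{-B'k})^n+2\big).
\]
Its exponent is at most the second entry in \eqref{eq:list}.

\emph{Far words.} Fix a far $s$ and a vector $v$ with $|v|\le n_1$. Condition also on the rows drawn for the columns in $v$, which fixes $\mathcal N(v)$. For large $k_0$ and $n$, at least $wn-2n_1\ge wn/2$ columns in $s\oplus S$ remain unexposed. Put
\[
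\eta=e^{-kw},\qquad\rho(s)=\frac2n\sum_{a=1}^{n/2}(-1)^{b_a(S)\oplus b_a(s)} .
\]
Averaging over these columns and over the $\alpha_i,\beta_i$ gives
\[
\big|\EE\chi_A(Y^\circ\oplus\varphi(s))\big|\le\rho^{2|A|}\Big|1-\frac{2|A|}{n'}\Big|^{kwn/2}\le\rho^{2|A|}\big(\eta^{|A|}+\eta^{n'-|A|}\big).
\]
Note that $\rho^2+\eta\le1+\eta\rho^2$. By Fourier inversion, each value of $Y^\circ\oplus\varphi(s)$ has probability at most
\begin{equation}\label{eq:point}
2^{-n'}\big((1+\eta\rho^2)^{n'}+(\rho^2+\eta)^{n'}\big)\le2^{1-n'}e^{n\eta\rho(s)^2}.
\end{equation}

Let $S'\sim\Ber(p)^n$ be independent of $S$. The signs $\omega_a=(-1)^{b_a(S')}$ satisfy $\omega_a=(1-2p\bar p)\omega_{a-1}+m_a$, where the $m_a$ are martingale differences with $|m_a|\le2$. Solve this recursion with $S$ fixed. Then $\frac n2\rho(S')$ is a constant of modulus at most $1/(2p\bar p)$ plus a martingale whose increments are bounded by $1/(p\bar p)$. Azuma's inequality gives
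\[
\PP\big(|\rho(S')-\EE\rho(S')|\ge t\big)\le2e^{-n(p\bar p)^2t^2/4},\qquad|\EE\rho(S')|\le\frac1{np\bar p}.
\]
Take $k_0$ so large that $\eta\le(p\bar p)^2/16$. Then $\EE e^{n\eta\rho(S')^2}=O(1)$, and on $\mathcal T$,
\[
\sum_{s:|s|=|S|}e^{n\eta\rho(s)^2}\le\frac{O(1)}{P_S(S)}\le e^{nh(p)+o(n)} .
\]
There are at most $e^{nh(\nu)+o(n)}$ choices of $v$. By \eqref{eq:N} and \eqref{eq:point}, the expected number of far words in $\mathcal L$ has exponent at most $h(p)+h(\nu)+C\nu k-(1-\tau)C$. This is the first entry in \eqref{eq:list}, which is now proved.

\subsection{Return to the channel}
Let $V\sim\Ber(\epsilon)^n$ again, and let $Y$ be the actual output on the $n'$ positions. There $D=GV\oplus z(S)\oplus z(T)$. Every row in $\Gamma(V)\setminus GV$ was drawn at least twice. The expected number of such rows is at most $k^2\EE|V|^2/(2n')\le\epsilon n+o(n)$, because $\epsilon k^2\le1$. With \eqref{eq:stab}, on average over the ensemble,
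\begin{equation}\label{eq:close}
\EE|Y\oplus Y^\circ|\le O(\epsilon)n+o(n).
\end{equation}

For \eqref{eq:A}, take $\tau=0$ and $f=g=\varphi$. For each code, $\Gamma(V)\wedge E$ is independent of $(S,N)$, so $H(Y^\circ)\ge H(\varphi(S)\oplus N)$. Also,
\[
n\sigma+n\ln2-H(\varphi(S)\oplus N)=H(S|\varphi(S)\oplus N).
\]
By \eqref{eq:id}, \eqref{eq:close} and Lemma~\ref{lem:cont}, on average over the ensemble,
\[
H(S|Y)\le H(S|\varphi(S)\oplus N)+(B+C)dn+O(\epsilon)n+o(n).
\]
Bound the first term by \eqref{eq:list} with $\nu=0$, and use $d\le\epsilon k+O(\epsilon)$. Some realization of the code then has $H(S|Y)\le n\Delta_1+o(n)$.

For \eqref{eq:B}, use \eqref{eq:list} with $\nu=\epsilon$, together with \eqref{eq:close} and Lemma~\ref{lem:cont}. Some realization has
\[
H(S|Y)\le n\big(\max\{\sigma+\tau C+h(\epsilon)+C\epsilon k,\ e^{-B'k}\}+c\epsilon\sqrt k\big)+o(n).
\]
Apply it to many independent blocks, each of which leaves $n-n'$ positions unused. On the unused positions, Transmitter 3 sends zeros. Transmitter 1 sends a channel codeword carrying a bin index of the whole interference sequence, at a rate $R$ per block arbitrarily close to $(n-n')C'$.

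By the Slepian--Wolf theorem \cite{SW}, random bin indices of total rate above $H(S|Y)$ per block, together with the outputs, determine the sequence with vanishing error. A further index of any rate above $|H(S|Y)-R|^+$ would thus suffice for decoding. By Fano's inequality, the equivocation per block is asymptotically at most $|H(S|Y)-R|^+$. This gives $\Delta_2$. The extra positions form a fraction at most $\tau$ of all positions, and each has variance at most $\frac14$. They add at most $\tau M$ to $\LL_f(M)$ and nothing to $\LL_g(M)$.\hfill$\square$

\section{Proof of the Direct Parts of Theorems \ref{thm:cap} and \ref{thm:len}}\label{app:cap}
Let $\gamma>|\sigma+(\kappa+\theta)\epsilon\ell|^+$ and $\xi=\gamma+|\sigma|$. Asymptotic notation is uniform as $\xi$ and $\epsilon+|\sigma|$ tend to zero. We have $\epsilon\ell\le\xi$ and $|\sigma|\le\xi$, so $\ln(1/\xi)\le\ell+\ln2$. Choose
\[
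k=\Big\lceil\Big(1+\frac\theta8\Big)\frac{\ln(1/\xi)}B\Big\rceil,
\]
and apply Lemma~\ref{lem:ach} with $\theta/16$ in place of $\theta$. For small $\xi$ we have $k\ge k_0$ and $\epsilon k^2\le1$. Put $\beta=e^{-(1-\theta/16)Bk}$. Then $\beta=o(\xi)$ and $\epsilon\sqrt k=o(\xi)$. Since $\kappa<2$,
\begin{equation}\label{eq:slack}
\max\big\{(B+C)\epsilon k+c\epsilon,\ \epsilon\ell+C\epsilon k\big\}\le\Big(\kappa+\frac\theta2\Big)\epsilon\ell\le\Big(1-\frac\theta6\Big)(\gamma-\sigma).
\end{equation}

Suppose first that $\sigma\ge0$. Then $\xi\le2\gamma$, so $\beta=o(\gamma)$. By \eqref{eq:A} and \eqref{eq:slack},
\[
\Delta_1\le\max\{\sigma,\beta\}+(1-\theta/6)(\gamma-\sigma)<\gamma .
\]

Suppose next that $\sigma<0$, so that $\xi=\gamma-\sigma$. Take $\tau=(\beta+c\epsilon\sqrt k)/C'=o(\xi)$. Using $\ln(1+y)\le\sqrt y$ and $\epsilon\le\xi/\ell$,
\[
h(\epsilon)\le\epsilon\ell+\epsilon\ln(1+|\sigma|/\epsilon)+\epsilon=\epsilon\ell+o(\xi).
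\]
By \eqref{eq:B} and \eqref{eq:slack},
\[
\Delta_2\le|\sigma+\tau C+h(\epsilon)+C\epsilon k|^+\le|\sigma+(1-\theta/6+o(1))\xi|^+<\gamma .
\]

In both cases Lemma~\ref{lem:ach} gives maps with $H(S|Y)<n\gamma$. Their effective lengths truncated at $1/\xi$ are at most
\[
(p\bar p+\epsilon)k+c+o(1)\le(1+\theta)\frac{p\bar p}{B}\ln\frac1\xi ,
\]
and no truncation is needed when $\sigma\ge0$. The scheme in Lemma~\ref{lem:red} turns these maps into the codes of Theorem~\ref{thm:len}(c). Finally, let $\gamma$ decrease to $|\sigma+(\kappa+\theta)\epsilon\ell|^+$. Eventually $\xi\le2|\sigma|+3\epsilon\ell$, which is small when $\epsilon+|\sigma|$ is small. This gives the upper bound in Theorem~\ref{thm:cap}.\hfill$\square$

\end{document}
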